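# A Krasnoselskii-Mann-type Iteration for the Fermat-Weber Problem with a Data-Independent Linear Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weiszfeld's fixed-point iteration is the classical method for the Fermat-Weber location problem, but its speed depends on the data. We study a Krasnoselskii-Mann-type relaxation of a smoothed Weiszfeld map in which every third step has a prescribed length. For finitely many anchor points in a real Hilbert space, positive weights summing to one, and exact evaluations of the map, we prove that the distance to the solution set after $n$ cycles is at most $12.1\cdot 0.99^n$ times the initial objective value. No nondegeneracy condition is needed. For $m$ anchors in $\mathbb R^d$, this gives a deterministic $(1+\varepsilon)$-approximation of the geometric median in $O(md\log(1/\varepsilon))$ operations on real numbers. The best previous bound known to us is $O(md\log^3(1/\varepsilon))$. For a slightly modified map, the guarantee for the objective value persists under evaluation errors of order $\varepsilon^3$ times the optimal value.

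## 1 Introduction

Let $H$ be a real Hilbert space, let $a_1,\dots,a_m\in H$ be given anchor points, and let $\omega_1,\dots,\omega_m>0$ be weights, scaled so that $\sum_i\omega_i=1$. The Fermat-Weber location problem is

$$\min_{x\in H}\ f(x):=\sum_{i=1}^m\omega_i\|x-a_i\|. \tag{1}$$

We write $f^*$ for the optimal value and $S$ for the nonempty set of solutions, which are also called geometric medians. The anchors may be collinear or clustered, and one of them may be a solution.

Weiszfeld's method [16] replaces the current point $x$ by the mean of the anchors with weights proportional to $\omega_i/\|x-a_i\|$. It is undefined at the anchors; see Kuhn [11] for its convergence and Vardi and Zhang [15] for a remedy. Katz [10] showed that its local rate depends on the data and may be sublinear. Ostresh [13] considered the relaxed iteration

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nTx_n \tag{2}$$

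for the Weiszfeld map $T$ with factors between one and two. Beck and Sabach [1] proved global sublinear bounds for Weiszfeld's method and for an accelerated variant. Kanzow and Shehu [9] obtained a different fixed-point method by applying their generalized Krasnoselskii-Mann iteration to a Douglas-Rachford splitting of (1). Their method is always well-defined and converges under the conditions of [9, Theorem 5.8], but no rate is given.

Bounds that are polynomial in the logarithm of the accuracy have come from more elaborate algorithms, such as the ellipsoid method [2] and interior-point methods [17]. For $H=\mathbb R^d$, the best result known to us is due to Cohen, Lee, Miller, Pachocki, and Sidford [3]. They find a point with $f(x)\le(1+\varepsilon)f^*$ by randomized methods with running times $O(md\log^3(m/\varepsilon))$ and $O(d\varepsilon^{-2})$, which together give $O(md\log^3(1/\varepsilon))$. Their first method follows a central path and uses approximate eigenvectors and line searches.

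Here we show that an iteration of the simple form (2) does better. For $\mu>0$, put

$$g_i(x):=\max\{\|x-a_i\|,\mu\},\quad L(x):=\sum_{i=1}^m\frac{\omega_i}{g_i(x)},\quad \pi_i(x):=\frac{\omega_i}{g_i(x)L(x)},\quad T_\mu x:=\sum_{i=1}^m\pi_i(x)a_i. \tag{3}$$

This smoothed Weiszfeld map is known; see, e.g., Pillutla, Kakade, and Harchaoui [14]. Given $x_1\in H$ and $\mu_1>0$, we consider the recursion

$$\mu_n:=0.99^{\,n-1}\mu_1,\qquad y_n:=T_{\mu_n}T_{\mu_n}x_n,\qquad x_{n+1}:=y_n+\frac{\mu_n}{30}\operatorname{sgn}(T_{\mu_n}y_n-y_n)+r_n, \tag{4}$$

where $\operatorname{sgn}(h):=h/\|h\|$ for $h\ne0$, $\operatorname{sgn}(0):=0$, and $r_n$ is a residual vector as in [9]. For $r_n=0$, one cycle of (4) consists of three steps of type (2). The first two have relaxation factor one. The third has length $\mu_n/30$, unless $y_n$ is a fixed point, so its relaxation factor may be arbitrarily large.

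Our main result shows that, for $r_n=0$ and $\mu_1=11f(x_1)>0$,

$$\operatorname{dist}(x_{n+1},S)\le 12.1\cdot0.99^{\,n}f(x_1)\qquad\forall n\ge0. \tag{5}$$

The constants do not depend on the dimension, the weights, or the number and position of the anchors. Moreover, (5) controls the location of the median, which does not follow from a bound on the objective value.

The proof rests on two facts. First, the fixed points of $T_\mu$ can be followed at unit speed as $\mu$ decreases. Second, near a fixed point, two steps of $T_\mu$ either make substantial progress or force the third step to point roughly towards that fixed point.

Several ingredients have predecessors. The smoothing is Huber's [8], and continuation in its parameter was used for $\ell_1$-estimation in [12]. Normalized steps of geometrically decreasing length are classical in subgradient methods [7]. Alternating short and long steps goes back to the ravine method [6]; see [4] for a recent analysis. The observation that a smoothed version of (1) has at most one badly conditioned direction is central to [3].

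Section 2 collects properties of the maps $T_\mu$. Section 3 proves (5) and gives a two-point example on which Weiszfeld's method and the Douglas-Rachford scheme from [9] have no such rate. Errors in the evaluation of the map are treated in Section 4. Section 5 contains the complexity bound and an application to affine constraints, and Section 6 some final remarks.

**Notation:** $F(T)$ is the fixed-point set of $T$, and $P_C$ is the projection onto a nonempty, closed, and convex set $C$. Sums over $i$ run from $1$ to $m$. Throughout, $\sigma:=11/10$.

## 2 Preliminaries

Fix $\mu>0$. Let $\psi_\mu(t):=t$ for $t\ge\mu$ and $\psi_\mu(t):=(t^2+\mu^2)/(2\mu)$ for $0\le t\le\mu$, and define

$$f_\mu(x):=\sum_i\omega_i\psi_\mu(\|x-a_i\|),\qquad u_i(x):=\frac{x-a_i}{g_i(x)}.$$

The function $f_\mu$ is convex, coercive, and continuously differentiable. It satisfies $f\le f_\mu\le f+\mu/2$ and

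$$\nabla f_\mu(x)=\sum_i\omega_iu_i(x)=L(x)(x-T_\mu x). \tag{6}$$

Hence $F(T_\mu)$ is the set of minimizers of $f_\mu$. This set is nonempty, closed, and convex, and it lies in the convex hull of the anchors.

The functions $f$ and $g_i$ are Lipschitz continuous with constant one. Since $g_i\ge\mu$, it follows that

$$g_i(x)\le\sigma g_i(y)\quad\text{and}\quad\pi_i(x)\le\sigma^2\pi_i(y)\qquad\text{whenever }\|x-y\|\le\mu/10. \tag{7}$$

Our first lemma compares a single term of (6) at two points and for two smoothing parameters.

**Lemma 2.1.** *Let $0<\mu'\le\mu$ and $w,w'\in H$. Put $g:=\max\{\|w\|,\mu\}$, $g':=\max\{\|w'\|,\mu'\}$, $u:=w/g$, and $u':=w'/g'$.*

*(a) If $\mu'=\mu$, then $\langle u'-u,w'-w\rangle\ge\frac{g+g'}2\|u'-u\|^2$.*

*(b) If $\|w'-w\|\ge\mu-\mu'$, then $\langle u'-u,w'-w\rangle\ge0$.*

*Proof.* Since $w'-w=\frac{g+g'}2(u'-u)+\frac{g'-g}2(u'+u)$, we have

$$\langle u'-u,w'-w\rangle=\frac{g+g'}2\|u'-u\|^2+\frac{g'-g}2\big(\|u'\|^2-\|u\|^2\big).$$

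Both assertions hold if the last term is nonnegative. This is the case if $g'>g$, because then $\|u'\|=1$. It remains to consider $g'<g$ and $\|u\|<\|u'\|$. Then $\|u\|<1$, so $g=\mu$ and $0<g-g'\le\mu-\mu'$. This cannot happen in (a). In (b), the identity $g'(u'-u)=w'-w+(g-g')u$ gives

$$g'\langle u'-u,w'-w\rangle\ge\|w'-w\|^2-(\mu-\mu')\|w'-w\|\ge0.\qquad\square$$

The next result provides a starting value for $\mu$ and describes how the fixed points move with $\mu$.

**Lemma 2.2.** *Let $\mu>0$.*

*(a) If $x\in H$ and $\mu\ge11f(x)$, then $\operatorname{dist}(x,F(T_\mu))\le\mu/10$.*

*(b) If $p\in F(T_\mu)$ and $0<\mu'<\mu$, then $\operatorname{dist}(p,F(T_{\mu'}))\le\mu-\mu'$.*

*(c) If $p\in F(T_\mu)$, then $\operatorname{dist}(p,S)\le\mu$.*

*Proof.* We use the following criterion: if $\varrho>0$ and $\langle\nabla f_\mu(y),y-x\rangle\ge0$ for all $y$ with $\|y-x\|=\varrho$, then $\operatorname{dist}(x,F(T_\mu))\le\varrho$. To see this, let $y$ minimize $f_\mu$ over the closed ball with center $x$ and radius $\varrho$. If $y$ is an interior point, then $\nabla f_\mu(y)=0$. Otherwise $\nabla f_\mu(y)=-t(y-x)$ for some $t\ge0$, and the hypothesis forces $t=0$.

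(a) Let $\|y-x\|=\mu/10$, and write

$$\nabla f_\mu(y)=L(y)(y-x)+\sum_i\omega_i\frac{x-a_i}{g_i(y)}.$$

The last sum has norm at most $f(x)/\mu\le1/11$. Since $g_i(y)\le\mu+\|x-a_i\|$, Jensen's inequality gives $L(y)\ge1/(\mu+f(x))\ge11/(12\mu)$. Therefore

$$\langle\nabla f_\mu(y),y-x\rangle\ge\frac\mu{10}\Big(\frac{11}{120}-\frac1{11}\Big)>0,$$

and the criterion applies.

(b) Let $\|y-p\|=\mu-\mu'$. Apply Lemma 2.1 (b) with $w=p-a_i$ and $w'=y-a_i$, multiply by $\omega_i$, and sum. Since $\nabla f_\mu(p)=0$, we obtain $\langle\nabla f_{\mu'}(y),y-p\rangle\ge0$. Now use the criterion for $f_{\mu'}$.

(c) By (b), for all large $k$ there is a point $p_k\in F(T_{1/k})$ with $\|p_k-p\|\le\mu$. It satisfies $f(p_k)\le\min f_{1/k}\le f^*+1/(2k)$. The convex hull of the anchors is compact, so $\{p_k\}$ has a strong cluster point. This point belongs to $S$ and has distance at most $\mu$ from $p$. $\square$

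The following identity uses the fact that $T_\mu x$ is a weighted mean of the anchors.

**Lemma 2.3.** *Let $T:=T_\mu$. For all $z,z'\in H$, we have*

$$Tz'-Tz=\sum_i\pi_i(z')\Big(\frac{g_i(z')}{g_i(z)}-1\Big)(Tz-a_i). \tag{8}$$

*In particular, $\|Tz'-Tz\|\le(1+\|Tz-z\|/\mu)\|z'-z\|$.*

*Proof.* By (3), $\sum_i\omega_i(Tz-a_i)/g_i(z)=0$. Hence the right-hand side of (8) equals $-\sum_i\pi_i(z')(Tz-a_i)=Tz'-Tz$. The inequality follows from $|g_i(z')-g_i(z)|\le\|z'-z\|$ and $\|Tz-a_i\|\le g_i(z)+\|Tz-z\|$. $\square$

We finally need two estimates for a single step. Part (a) is a local strengthening of the Fejér monotonicity known for Weiszfeld's method, cf. [1].

**Lemma 2.4.** *Let $T:=T_\mu$, $p\in F(T)$, and $z\in H$ with $\rho:=\|p-z\|\le\mu/10$.*

*(a) We have $\|Tz-p\|^2\le\|z-p\|^2-\sigma^{-1}\|Tz-z\|^2$.*

*(b) Suppose that $\rho>0$. Let $v:=(p-z)/\rho$, and let $Q$ be the orthogonal projection onto $\{v\}^\perp$. Then*

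$$\langle Tz-z,v\rangle\ge\sigma^{-2}\rho\kappa,\qquad\text{where}\quad\kappa:=\sum_i\pi_i(z)\frac{\|Q(z-a_i)\|^2}{g_i(z)^2}.$$

*Proof.* Put $h:=Tz-z$. By (6),

$$L(z)h=\sum_i\omega_i\big(u_i(p)-u_i(z)\big). \tag{9}$$

(a) Let $D:=\sum_i\omega_ig_i(z)\|u_i(p)-u_i(z)\|^2$. The Cauchy-Schwarz inequality applied to (9) gives $L(z)\|h\|^2\le D$. Lemma 2.1 (a) and $g_i(p)\ge g_i(z)/\sigma$ give $2L(z)\langle h,p-z\rangle\ge(1+\sigma^{-1})D$. Thus $2\langle h,p-z\rangle\ge(1+\sigma^{-1})\|h\|^2$, and (a) follows by expanding $\|z+h-p\|^2$.

(b) Fix $i$, and put $g:=g_i(z)$, $b:=\|Q(z-a_i)\|$, and $\varphi(t):=\langle u_i(z+tv),v\rangle$. The function $\varphi$ is continuous and piecewise smooth. Where $\|z+tv-a_i\|>\mu$, its derivative is $b^2/g_i(z+tv)^3$. Where $\|z+tv-a_i\|<\mu$, we have $b<\mu$, and the derivative is $1/\mu\ge b^2/\mu^3$. Since $g_i(z+tv)\le g+t$, we obtain

$$\varphi(\rho)-\varphi(0)\ge\int_0^\rho\frac{b^2\,dt}{(g+t)^3}=\frac{b^2\rho(2g+\rho)}{2g^2(g+\rho)^2}\ge\frac{b^2\rho}{\sigma^2g^3}.$$

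Multiplying by $\omega_i/L(z)$, summing, and using (9) proves (b). $\square$

## 3 Linear Convergence

We now state the main result. It makes no assumption on the anchors and weights beyond those in (1).

**Theorem 3.1.** *Let $x_1\in H$, and let $\mu_1>0$ satisfy $\mu_1\ge11f(x_1)$. Let $\{x_n\}$ be generated by (4) with $\|r_n\|\le\mu_n/1250$ for all $n\ge1$. Then*

$$f(x_n)-f^*\le\operatorname{dist}(x_n,S)\le1.1\cdot0.99^{\,n-1}\mu_1\qquad\forall n\ge1.$$

*Moreover, $\{x_n\}$ converges strongly to some $x^*\in S$, and $\|x_n-x^*\|\le25\mu_n$ for all $n\ge1$.*

*Proof.* The proof has five steps, of which the first four concern a single cycle. Fix $\mu>0$, put $T:=T_\mu$ and $R:=\mu/10$, and let $z_0\in H$ satisfy $\operatorname{dist}(z_0,F(T))\le R$. Define

$$p:=P_{F(T)}z_0,\qquad z_{k+1}:=Tz_k,\qquad h_k:=z_{k+1}-z_k\quad(k=0,1,2),\qquad z^+:=z_2+\frac R3\operatorname{sgn}(h_2). \tag{10}$$

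We shall prove that

$$\operatorname{dist}(z^+,F(T))\le\frac{\sqrt7}3R. \tag{11}$$

*Step 1: Reduction to an angle estimate.* If $h_2=0$, then $z^+=z_2\in F(T)$ and (11) holds. So let $h_2\ne0$. By Lemma 2.4 (a), $\rho:=\|p-z_2\|$ satisfies $0<\rho\le R$. Put

$$v:=\frac{p-z_2}\rho,\qquad c:=\frac{\langle h_2,v\rangle}{\|h_2\|},\qquad\zeta:=\frac{R^2}{\rho^2}-1\ge0,\qquad s:=\|h_0\|+\|h_1\|.$$

Lemma 2.4 (b) shows that $c\ge0$. It suffices to prove

$$c\ge\tfrac12-\zeta, \tag{12}$$

because then

$$\|z^+-p\|^2=\rho^2-\tfrac23R\rho c+\tfrac19R^2\le\rho^2\big(1-\tfrac23c\big)+\tfrac19R^2\le\tfrac23\rho^2(1+\zeta)+\tfrac19R^2=\tfrac79R^2.$$

Inequality (12) is clear for $\zeta\ge1/2$, so we assume $\zeta<1/2$. Two applications of Lemma 2.4 (a) give

$$s^2\le2\big(\|h_0\|^2+\|h_1\|^2\big)\le2\sigma(R^2-\rho^2)=2.2\,\zeta\rho^2. \tag{13}$$

Since $R^2-\rho^2<R^2/3$, we have $s\le R$. Hence (7) applies to any two of the points $z_0,z_1,z_2$.

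Let $Q$ be the orthogonal projection onto $\{v\}^\perp$, and abbreviate

$$w_i:=z_2-a_i,\qquad g_i:=g_i(z_2),\qquad g_i':=g_i(z_1),\qquad\pi_i:=\pi_i(z_2),\qquad\kappa:=\sum_i\pi_i\frac{\|Qw_i\|^2}{g_i^2}.$$

Lemma 2.4 (b) then reads

$$\kappa\le\sigma^2c\,\|h_2\|/\rho. \tag{14}$$

*Step 2: We show that $\|Qh_1\|\le\sigma^2\sqrt\kappa\,\|h_0\|$.* Identity (8) with $z=z_1$ and $z'=z_0$ gives

$$h_1=\sum_i\pi_i(z_0)\frac{g_i'-g_i(z_0)}{g_i'}\,w_i.$$

Apply $Q$, and use $|g_i'-g_i(z_0)|\le\|h_0\|$, (7), and Jensen's inequality. This yields

$$\|Qh_1\|\le\sigma\|h_0\|\sum_i\pi_i(z_0)\frac{\|Qw_i\|}{g_i}\le\sigma\|h_0\|\Big(\sum_i\pi_i(z_0)\frac{\|Qw_i\|^2}{g_i^2}\Big)^{1/2}\le\sigma^2\sqrt\kappa\,\|h_0\|.$$

*Step 3: We show that*

$$\|Qh_2\|^2\le2\sigma^2\kappa s\|h_2\|+\sigma^8\kappa^2s^2. \tag{15}$$

Put $\xi_i:=\langle w_i,h_1\rangle-\frac12\|h_1\|^2$, so that $\|z_2-a_i\|^2-\|z_1-a_i\|^2=2\xi_i$. The function $t\mapsto\max\{t,\mu^2\}$ is nondecreasing and Lipschitz continuous with constant one. Hence $g_i^2-g_i'^2=2\theta_i\xi_i$ for some $\theta_i\in[0,1]$, where we choose $\theta_i:=0$ if $g_i=g_i'$. Identity (8) with $z=z_1$ and $z'=z_2$, together with (7), gives

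$$h_2=\sum_i\nu_i\xi_iw_i,\qquad\text{where}\quad0\le\nu_i:=\frac{2\theta_i\pi_i}{g_i'(g_i+g_i')}\le\frac{\sigma^2\pi_i}{g_i^2}. \tag{16}$$

In particular, since $\|w_i\|\le g_i$,

$$\sum_i\nu_i\|Qw_i\|^2\le\sigma^2\kappa\qquad\text{and}\qquad\sum_i\nu_i\|w_i\|^2\le\sigma^2. \tag{17}$$

Define $A_i(h):=\big(\|w_i\|^2\|h\|^2-\langle w_i,h\rangle^2\big)^{1/2}$. This is $\|w_i\|$ times the distance from $h$ to $\mathbb Rw_i$, so it is a seminorm in $h$. Furthermore, $A_i(v)=\|Qw_i\|$. Writing $h_1=\langle h_1,v\rangle v+Qh_1$, we find

$$A_i(h_1)\le\|h_1\|\,\|Qw_i\|+\|Qh_1\|\,\|w_i\|.$$

Minkowski's inequality, (17), and Step 2 therefore imply

$$\Big(\sum_i\nu_iA_i(h_1)^2\Big)^{1/2}\le\sigma\sqrt\kappa\,\|h_1\|+\sigma\|Qh_1\|\le\sigma^3\sqrt\kappa\,s. \tag{18}$$

Suppose that $\nu_i>0$. Then $g_i\ne g_i'$, so at least one of $z_1,z_2$ has distance greater than $\mu$ from $a_i$. Since $\|h_1\|\le\mu/10$, it follows that $\|w_i\|\ge\mu-\|h_1\|\ge\|h_1\|/2$. Squaring the equation $\xi_i-\langle w_i,h_1\rangle=-\frac12\|h_1\|^2$ now gives

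$$\xi_i^2=2\xi_i\langle w_i,h_1\rangle+\tfrac14\|h_1\|^4-\langle w_i,h_1\rangle^2\le2\xi_i\langle w_i,h_1\rangle+A_i(h_1)^2.$$

We multiply by $\nu_i$ and sum. By (16) and (18),

$$\sum_i\nu_i\xi_i^2\le2\langle h_2,h_1\rangle+\sigma^6\kappa s^2\le2s\|h_2\|+\sigma^6\kappa s^2.$$

Finally, (16) and the Cauchy-Schwarz inequality give

$$\|Qh_2\|^2\le\Big(\sum_i\nu_i\|Qw_i\|^2\Big)\Big(\sum_i\nu_i\xi_i^2\Big).$$

Together with (17), this proves (15).

*Step 4: Proof of (12).* Put $t:=\sigma^6s/\rho$. Insert (14) into (15) and divide by $\|h_2\|^2$. This gives

$$1-c^2\le2tc+t^2c^2\le\tfrac13+4t^2c^2.$$

Hence $c>0$. Since $6\sigma^{12}<19$, it follows from (13) that

$$\frac1{c^2}\le\frac32+6t^2\le\frac32+19\,\frac{s^2}{\rho^2}\le\frac32+42\zeta. \tag{19}$$

The three positive numbers $21(\frac12-\zeta)$, $21(\frac12-\zeta)$, and $\frac32+42\zeta$ have arithmetic mean $7.5$. Their product is therefore at most $7.5^3<21^2$. Thus $(\frac12-\zeta)^2(\frac32+42\zeta)\le1$, and (19) yields (12). This establishes (11).

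*Step 5: Induction over the cycles.* We claim that

$$\operatorname{dist}(x_n,F(T_{\mu_n}))\le\mu_n/10\qquad\forall n\ge1. \tag{20}$$

For $n=1$, this is Lemma 2.2 (a). Suppose that (20) holds for some $n$, and take $\mu=\mu_n$ and $z_0=x_n$ in (10). Then $x_{n+1}=z^++r_n$, so (11) gives

$$\operatorname{dist}(x_{n+1},F(T_{\mu_n}))\le\Big(\frac{\sqrt7}{30}+\frac1{1250}\Big)\mu_n\le0.089\,\mu_n. \tag{21}$$

By Lemma 2.2 (b),

$$\operatorname{dist}(x_{n+1},F(T_{\mu_{n+1}}))\le0.089\,\mu_n+0.01\,\mu_n=\mu_{n+1}/10.$$

This proves (20). Lemma 2.2 (c) now gives $\operatorname{dist}(x_n,S)\le1.1\mu_n$, and the bound on $f(x_n)-f^*$ follows from the Lipschitz continuity of $f$.

Both $z_0$ and $z_2$ lie within $\mu_n/10$ of $p$. Consequently,

$$\|x_{n+1}-x_n\|\le\Big(\frac15+\frac1{30}+\frac1{1250}\Big)\mu_n\le\frac{\mu_n}4.$$

Hence $\{x_n\}$ converges to a point $x^*$ with $\|x_n-x^*\|\le25\mu_n$. Since $\operatorname{dist}(x_n,S)\to0$ and $S$ is closed, $x^*\in S$. $\square$

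We add some comments on the mechanism behind this result.

**Remark 3.2.** (a) The number $\kappa$ measures how far the anchors are from the line through $z_2$ and $p$. It can be arbitrarily small, and then an ordinary step may be very short. The point of (14) and (15) is that $\kappa$ cancels: the third step has a useful direction however short it is.

(b) There is no such angle bound for the first step. Take $H=\mathbb R^2$, the anchors $(\pm1,0)$ with equal weights, and $\mu=1/2$. Then $p=(1/30,0)$ is a fixed point. For $z=(0,t)$ we have $T_\mu z=0$, and the angle between $T_\mu z-z$ and $p-z$ tends to a right angle as $t\downarrow0$.

(c) In [3], the badly conditioned direction is computed as an approximate eigenvector, and a line search is performed along it at each stage. In (4), the iteration itself supplies the direction, and Lemma 2.2 (b) allows the step length to be fixed in advance. $\Diamond$

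The first counterexample shows that the rate is lost if the relaxation factors are restricted to the usual interval $[0,1]$, whatever smoothing parameters are used.

**Example 3.3.** Let $H=\mathbb R$, $0<\eta\le1/2$, and

$$a_1=-1,\qquad a_2=1,\qquad\omega_1=\frac{1-\eta}2,\qquad\omega_2=\frac{1+\eta}2.$$

Then $f(x)=1-\eta x$ on $[-1,1]$ and $S=\{1\}$. Every $x$ with $|x|\le1/2$ satisfies

$$\operatorname{dist}(x,S)\ge1/2\qquad\text{and}\qquad f(x)>(1+\eta/2)f^*. \tag{22}$$

Consider $x_{n+1}=(1-\lambda_n)x_n+\lambda_nT_{\mu_n}x_n$ with $x_1=0$, arbitrary $\lambda_n\in[0,1]$, and arbitrary $\mu_n\ge0$. The choice $\mu_n=0$, $\lambda_n=1$ is Weiszfeld's method.

For $x\in[0,1)$, we have $g_2(x)\le g_1(x)$ and hence $T_\mu x\ge0$. Moreover, $|u_2(x)|\le u_1(x)$, so

$$L(x)(T_\mu x-x)=\omega_2|u_2(x)|-\omega_1u_1(x)\le\eta/g_2(x).$$

Since $L(x)\ge1/(2g_2(x))$, it follows that $T_\mu x-x\le2\eta$. Thus $x_n\in[0,1/2]$, and (22) holds at $x_n$, for all $n\le1/(4\eta)$. By contrast, (5) bounds the error of (4) after $n$ cycles by $12.1\cdot0.99^n$ for every $\eta$.

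The same data show that the form of the smoothing matters. For fixed $\mu>0$, the minimizer of the hyperbolic approximation $\sum_i\omega_i((x-a_i)^2+\mu^2)^{1/2}$ from [5] tends to $0$ as $\eta\to0$. Hence Lemma 2.2 (c) fails for that approximation. $\Diamond$

The second counterexample concerns the Douglas-Rachford scheme from [9, Theorem 5.8], with an arbitrary step size.

**Example 3.4.** Take the data of Example 3.3 and any $\gamma>0$. The proximal map of $\gamma\omega_i|\cdot-a_i|$ is

$$J_iy=y-P_{[-\gamma\omega_i,\gamma\omega_i]}(y-a_i).$$

For two anchors, the scheme reads

$$y_{n+1,i}=\alpha_ny_{n,i}+\beta_n(2J_jy_{n,j}-y_{n,j}),\qquad\{i,j\}=\{1,2\},$$

where $\alpha_n,\beta_n\ge0$ and $\alpha_n+\beta_n\le1$. Its approximate solution is $p_n=(y_{n,1}+y_{n,2})/2$. We start from $y_{1,1}=y_{1,2}=0$.

As long as $J_iy_{n,i}=a_i$ for both $i$, the mean $p_n$ stays zero and $\max_i|y_{n,i}|$ grows by at most $2$ per step. Since $\omega_i\ge1/4$, induction gives $p_n=0$ for $n\le\gamma/8$.

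For $\eta=0$, symmetry gives $p_n=0$ for all $n$. Passing from $0$ to $\eta$ changes each reflection $2J_i-I$ by at most $\gamma\eta$, and the recursion is nonexpansive in the maximum norm. Hence $|p_n|\le\gamma\eta(n-1)$.

Therefore (22) holds at $p_n$ for all $n\le\max\{\gamma/8,\,1/(2\gamma\eta)\}$. This includes all $n\le1/(4\sqrt\eta)$. Even the best choice of $\gamma$ thus requires at least of the order of $\varepsilon^{-1/2}$ iterations for the relative accuracy $\varepsilon=\eta/2$. $\Diamond$

## 4 Convergence with Inexact Evaluations

Theorem 3.1 allows a residual at the end of each cycle, but it assumes that $T_\mu$ is evaluated exactly. The location of the median is sensitive to arbitrarily small errors: in Example 3.3, replacing $\eta$ by $-\eta$ moves the solution from $1$ to $-1$. For inexact evaluations, we therefore estimate the objective value.

Given $\tau>0$, let $\hat T_\mu$ be defined as in (3), with $g_i(x)$ replaced by $\max\{(\|x-a_i\|^2+\tau^2)^{1/2},\mu\}$. We consider the recursion

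$$\begin{aligned}
y_n&:=\hat T_{\mu_n}\big(\hat T_{\mu_n}x_n+e_{n,1}\big)+e_{n,2},\\
\tilde h_n&:=\hat T_{\mu_n}y_n+e_{n,3}-y_n,\\
x_{n+1}&:=y_n+\frac{\mu_n}{30}\operatorname{sgn}(\tilde h_n)+r_n,
\end{aligned} \tag{23}$$

where $e_{n,1},e_{n,2},e_{n,3}\in H$ are the evaluation errors.

**Theorem 4.1.** *Let $x_1\in H$, $0<\tau\le f(x_1)$, and $\mu_n:=22\cdot0.99^{\,n-1}f(x_1)$. Let $\{x_n\}$ be generated by (23), where*

$$\max\{\|e_{n,1}\|,\|e_{n,2}\|,\|e_{n,3}\|,\|r_n\|\}\le10^{-5}(\tau/\mu_1)^2\mu_n\qquad\forall n\ge1. \tag{24}$$

*Then $f(x_n)\le f^*+\tau+1.1\mu_n$ for all $n\ge1$.*

*Proof.* Identify $H$ with $H\times\{0\}\subseteq H\times\mathbb R$. Consider the Fermat-Weber problem in $H\times\mathbb R$ with the $2m$ anchors $(a_i,\pm\tau)$ and weights $\omega_i/2$. Denote its objective by $\hat f$ and its optimal value by $\hat f^*$. On $H$, its smoothed Weiszfeld map coincides with $\hat T_\mu$, and $f\le\hat f\le f+\tau$. In particular,

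$$\hat f^*\le f^*+\tau\qquad\text{and}\qquad\hat f^*\le\hat f(x_1)\le\mu_1/11.$$

It suffices to prove (20) for this problem, because Lemma 2.2 (c) then gives $f(x_n)\le\hat f(x_n)\le\hat f^*+1.1\mu_n$. As in Step 5 above, we only have to deduce the bound $0.089\mu_n$ in (21) from (20).

Put $\mu:=\mu_n$, $\chi:=(\tau/\mu_1)^2\le1$, and $\delta:=10^{-5}\chi\mu$. Let $p,z_k,h_k,z^+$ be the exact quantities (10) for the new problem with $z_0=x_n$. The fixed-point set is invariant under $(x,t)\mapsto(x,-t)$, so uniqueness of the projection implies $p\in H$.

Lemma 2.4 (a) gives $\|h_k\|\le\mu/5$. Applying Lemma 2.3 at $z_1$ and at $z_2$, with the factor $1.2$, we obtain

$$\|y_n-z_2\|\le2.2\delta,\qquad\|\tilde h_n-h_2\|\le1.2\cdot2.2\delta+\delta+2.2\delta\le6\delta. \tag{25}$$

There are two cases, according to the size of $\rho:=\|p-z_2\|$.

*Case 1: $\rho<\mu/20$.* Regardless of the direction of $\tilde h_n$, we have

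$$\|x_{n+1}-p\|\le\frac\mu{20}+\frac\mu{30}+3.2\delta\le0.089\mu.$$

*Case 2: $\rho\ge\mu/20$.* We first bound $\|h_2\|$ from below. Put $\hat g_i:=\max\{(\|z_2-a_i\|^2+\tau^2)^{1/2},\mu\}$ and $\hat L:=\sum_i\omega_i/\hat g_i$. By Lemma 2.2 (c),

$$\sum_i\omega_i\hat g_i\le\mu+\hat f(z_2)\le\hat f^*+2.1\mu\le2.2\mu_1.$$

Hence $\hat L\ge1/(2.2\mu_1)$. The line through $z_2$ and $p$ lies in $H$, so every anchor has distance at least $\tau$ from it. By Jensen's inequality, the number $\kappa$ in Lemma 2.4 (b) satisfies

$$\kappa\ge\frac{\tau^2}{\hat L}\sum_i\frac{\omega_i}{\hat g_i^3}\ge\tau^2\hat L^2\ge\frac\chi{4.84}.$$

That lemma therefore gives $\|h_2\|\ge\sigma^{-2}\rho\kappa\ge\chi\mu/120$.

For $h\ne0$ and any $\tilde h$, we have $\|\operatorname{sgn}(\tilde h)-\operatorname{sgn}(h)\|\le2\|\tilde h-h\|/\|h\|$. Together with (25), this yields

$$\|x_{n+1}-z^+\|\le3.2\delta+\frac\mu{30}\cdot\frac{12\delta}{\|h_2\|}\le3.2\delta+\frac{48\delta}\chi<\frac\mu{1250}.$$

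Thus (21) follows from (11), and the proof is complete. $\square$

## 5 Applications

We first derive the complexity bound announced in the introduction, and then treat affine constraints.

### 5.1 Application to the Computation of Geometric Medians

We count arithmetic operations, comparisons, and square roots of real numbers at unit cost. We may assume that $f^*>0$, since otherwise all anchors coincide.

**Theorem 5.1.** *Let $H=\mathbb R^d$, $f^*>0$, $0<\varepsilon\le1/2$, and $x_1:=\sum_i\omega_ia_i$.*

*(a) Let $\mu_1:=11f(x_1)$ and $r_n:=0$. After $N:=\lceil100\ln(25/\varepsilon)\rceil$ cycles, iteration (4) yields a point $x$ with*

$$\operatorname{dist}(x,S)\le\varepsilon f^*\qquad\text{and}\qquad f(x)\le(1+\varepsilon)f^*.$$

*The computation takes $O(md\log(1/\varepsilon))$ operations. It uses $3N+2$ sequential passes over the data and stores $O(d)$ numbers besides the input.*

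*(b) Let $\tau:=\varepsilon f(x_1)/4$, and let $\mu_n$ be as in Theorem 4.1. Suppose that all errors and residuals in (23) have norm at most $10^{-10}\varepsilon^3f^*$. If $n$ is the first index with $1.1\mu_n\le\tau$, then $n=O(\log(1/\varepsilon))$ and $f(x_n)\le(1+\varepsilon)f^*$.*

*Proof.* For $x^*\in S$, we have $\|x_1-x^*\|\le\sum_i\omega_i\|a_i-x^*\|=f^*$. Hence $f(x_1)\le2f^*$.

(a) Theorem 3.1 gives

$$f(x_{N+1})-f^*\le\operatorname{dist}(x_{N+1},S)\le24.2\,e^{-N/100}f^*\le\varepsilon f^*.$$

One evaluation of $T_\mu$ accumulates the vector $\sum_i\omega_ia_i/g_i(x)$ and the number $L(x)$. This takes one pass and $O(md)$ operations. Two further passes produce $x_1$ and $f(x_1)$.

(b) Here $\tau/\mu_1=\varepsilon/88$, which gives the bound on $n$. For $k<n$, we have $\mu_k>\tau/1.1\ge\varepsilon f^*/4.4$. The right-hand side of (24) therefore exceeds $10^{-10}\varepsilon^3f^*$ in every cycle that is performed. Setting all later errors to zero, we obtain from Theorem 4.1 that $f(x_n)\le f^*+2\tau\le(1+\varepsilon)f^*$. $\square$

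### 5.2 Application to Affinely Constrained Location Problems

Let $C\subseteq H$ be a closed affine subspace, and let $S_C$ be the set of minimizers of $f$ over $C$. The anchors need not belong to $C$.

**Theorem 5.2.** *Let $x_1\in C$ and $\mu_1:=11f(x_1)>0$. Let $\{x_n\}$ be generated by (4) with $r_n=0$ and with $T_{\mu_n}$ replaced by $P_CT_{\mu_n}$. Then*

$$\operatorname{dist}(x_{n+1},S_C)\le12.1\cdot0.99^{\,n}f(x_1)\qquad\forall n\ge0.$$

*Proof.* The reflection $M:=2P_C-I$ is an affine isometry that fixes $C$ pointwise and satisfies $M^2=I$. Consider the unconstrained problem with anchors $a_i$ and $Ma_i$, each of weight $\omega_i/2$. Denote its objective by $\tilde f$ and its solution set by $\tilde S$.

On $C$, we have $\tilde f=f$, and the smoothed Weiszfeld map of the new problem is

$$x\mapsto\sum_i\pi_i(x)\frac{a_i+Ma_i}2=P_CT_\mu x.$$

The iterates remain in $C$, so they are the iterates (4) for the new problem. Theorem 3.1 gives the asserted bound for $\operatorname{dist}(x_{n+1},\tilde S)$.

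Since $\tilde f$ is convex and $\tilde f\circ M=\tilde f$, we have $\tilde f(P_Cx)\le\tilde f(x)$ for all $x$. Hence $P_C\tilde S\subseteq S_C$. As $P_C$ is nonexpansive and fixes $x_{n+1}$, it follows that $\operatorname{dist}(x_{n+1},S_C)\le\operatorname{dist}(x_{n+1},\tilde S)$. $\square$

## 6 Final Remarks

With exact evaluations, a smoothed Weiszfeld iteration with one step of prescribed length in every three locates a Fermat-Weber point at a linear rate that is the same for all data. The constants were chosen to keep the proof short. They describe the worst case, and we do not claim that the schedule in (4) is the fastest one on well-conditioned instances. We also do not prove that the factor $\log(1/\varepsilon)$ in Theorem 5.1 is necessary. The argument uses the identity (8), which is specific to weighted means. It would be interesting to know whether a data-independent rate is also possible under general convex constraints or for location problems with several facilities.
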